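# Second-order conditions without a small residual for volatility estimation in option pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the volatility in Dupire's equation from call prices at one maturity, using $H^{2,1}$ Tikhonov regularization and box constraints. Düring, Jüngel and Volkwein proved a second-order sufficient optimality condition for this problem when the residual is at most a small multiple of the regularization parameter $\beta$. For zero interest rate, a convex pay-off and constant boundary data, we eliminate the residual from the second-order analysis, provided the bounds are inactive at one instant of time. An admissible prior with this property has a neighborhood, independent of $\beta$ and of the observed prices, which contains at most one stationary point. That point satisfies the second-order condition with a constant proportional to $\beta$. For small $\beta$ the same holds near any such coefficient at which a certain data-independent quadratic form is positive. At local minimum norm solutions with inactive bounds, this positivity is also necessary. No source condition is used.

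*Key words and phrases.* Dupire equation, parameter identification, optimal control, second-order conditions, range invariance.

## 1. Introduction

In a local volatility model, the volatility $\sigma$ of the underlying asset is a deterministic function of time and asset price. The price $u(t,x)$ of a European call then solves a forward equation in the maturity $t$ and the strike $x$, due to Dupire [5]. For zero interest rate and strikes in $\Omega=(M,R)$ it reads

$$u_t-qu_{xx}=0\ \text{ in }Q=(0,T)\times\Omega,\qquad u(\cdot,M)=u_D,\quad u(\cdot,R)=0,\quad u(0)=u_0. \tag{1.1}$$

Here $q=\frac12x^2\sigma^2$, $u_0(x)=(S_0-x)^+$ with spot price $S_0\in\Omega$, and $u_D=S_0-M$. Writing $F(q)=u(T)$, one calibrates the model to observed prices $u_T\in L^2(\Omega)$ by solving

$$\min\ j(q)=\frac12\|F(q)-u_T\|_{L^2(\Omega)}^2+\frac\beta2\|q-q_d\|_{H^{2,1}(Q)}^2\quad\text{s.t.}\quad q_{\min}\le q\le q_{\max}, \tag{P}$$

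where $\beta>0$ and $q_d$ is a prior.

Düring, Jüngel and Volkwein [6] developed an SQP method for this non-convex problem. Their analysis takes $q_d=0$, while their computations use a nonzero prior. They proved [6, Theorem 2.22] that a local solution $q^*$ satisfies the second-order sufficient optimality condition if

$$\|F(q^*)-u_T\|_{L^2(\Omega)}\le c\beta \tag{1.2}$$

with a small constant $c$. This hypothesis is restrictive as $\beta\to0$. If the bounds are inactive, it can hold along a convergent sequence of solutions only when the limit $q^\dagger$ satisfies the source condition $q^\dagger-q_d\in\operatorname{ran}F'(q^\dagger)^*$.

Related work relies on source conditions or on structural properties of $F$. Stability and convergence rates for volatility calibration are established in [4, 7]. Ito and Jin [12] combine a source condition with a second-order condition in an abstract setting. Chavent and Kunisch [2] obtain local well-posedness for weakly nonlinear problems, and the related tangential cone condition is treated in [1] for observations of the whole price surface. Quantitative second-order criteria for semilinear elliptic control are given in [9]. For general targets and priors, tracking problems may have several global solutions [3].

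The work closest to our method is that of Kaltenbacher [13]. She uses *range invariance*, that is, a representation $F(q)-F(p)=F'(p)k$, to analyze Newton methods and a modified variational problem. For bilinear equations, $k$ is $q-p$ times a quotient of states, whose denominator must stay away from zero.

The aim of this paper is to remove (1.2) without changing the functional. We assume that $u_0$ is convex and $u_D$ is constant, as for call options. Let $q^\dagger$ be an admissible coefficient which touches neither bound at some instant of time. We construct a quadratic form $S_{q^\dagger}$, independent of $\beta$ and $u_T$, with the following properties.

1. If $S_{q^\dagger}$ is positive on $\ker F'(q^\dagger)$, then a fixed ball around $q^\dagger$ contains at most one stationary point, for all small $\beta$ and **all** $u_T\in L^2(\Omega)$. This point satisfies the second-order condition with constant $\kappa\beta$ and depends Lipschitz continuously on $u_T$ (Theorem 3.3).
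2. For $q^\dagger=q_d$ the positivity is automatic, and the conclusion holds for **all** $\beta>0$.
3. If $q^\dagger$ is a local minimum norm solution with inactive bounds, the positivity is also necessary. It is then equivalent to quadratic growth in the minimum norm problem (Theorem 3.6).

If the prior is admissible and touches neither bound at some instant, then (1.2) with small $c$ places $q^*$ in the ball of item 2. The converse fails: our results cover arbitrarily large residuals, and exact solutions violating the source condition. We do not treat non-convex $u_0$, time-dependent $u_D$, or coefficients touching a bound at every time, all of which are allowed in [6, Theorem 2.22].

The proof starts from the quotient of [13], which here is $k=(q-p)\,u(q)_{xx}/u(p)_{xx}$. For a call, the denominator is a Dirac mass at $t=0$ and vanishes on the lateral boundary. We show that the quotient of the densities nevertheless lies in $H^{2,1}$ up to that boundary for positive times, and we transfer the contribution of small times to a later time strip. Since the densities are positive, the resulting $k$ is a feasible direction for the box constraints. This reflects the linearity of the model in $(u_{xx},qu_{xx})$, which is familiar from calibration by optimal transport [10]. Testing the first-order condition with $k$ removes the residual.

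Section 2 formulates the problem and constructs $k$. Section 3 contains the second-order analysis. Section 4 compares the results with (1.2) by means of examples.

## 2. The optimal control problem

### 2.1. Formulation of the optimal control problem

Let $H=H^{2,1}(Q)$, with inner product

$$\langle\varphi,\psi\rangle=\int_Q(\varphi_t\psi_t+\varphi_{xx}\psi_{xx}+\varphi_x\psi_x+\varphi\psi)\,dx\,dt$$

and norm $\|\cdot\|$. Sections 2 and 3 remain valid for any equivalent inner product. We write $(\cdot,\cdot)_\Omega$ and $\|\cdot\|_\Omega$ for the inner product and norm of $L^2(\Omega)$. *Smooth* means infinitely Fréchet differentiable.

The space $H$ embeds continuously into $C([0,T];H^1(\Omega))$ and compactly into $C(\overline Q)$. For $\varphi\in H$ we have $\varphi_x\in L^\infty(0,T;L^2)\cap L^2(0,T;L^\infty)\subset L^4(Q)$, so multiplication is continuous on $H$. The set $\mathcal P=\{q\in H:\min_{\overline Q}q>0\}$ is open, and $q\mapsto1/q$ is smooth on it.

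Throughout, $q_d\in H$ and $q_{\min},q_{\max}\in\mathcal P$ with $q_{\min}\le q_{\max}$ are fixed, and

$$\mathcal Q_{\rm ad}=\{q\in H:q_{\min}\le q\le q_{\max}\}.$$

This is the admissible set of the second-order analysis in [6, Section 2.4]. Our standing assumption is:

**(A)** $u_0$ is Lipschitz continuous, convex and not affine, $u_0(R)=0$, and $u_D\equiv u_0(M)$.

Put $\omega=\pi/(R-M)$, $d(x)=\sin(\omega(x-M))$ and $b=d'/d$. Then $|b|\le\omega/d$ and $b'=-\omega^2/d^2$. Hardy's inequality gives $\|y/d\|_\Omega\le C\|y_x\|_\Omega$ for $y\in H^1_0(\Omega)$. We define

$$\begin{aligned}
H_D&=\{y\in H: y(0)=0,\ y(\cdot,M)=y(\cdot,R)=0\},\\
H_N&=\{Y\in H: Y(0)=0,\ Y_x(\cdot,M)=Y_x(\cdot,R)=0\},
\end{aligned}$$

and the ground state transform $\mathcal AY=(dY)_{xx}/d=Y_{xx}+2bY_x-\omega^2Y$.

**Lemma 2.1.** *Let $q\in\mathcal P$ and $c\in L^2(Q)$.*

*(a) The map $y\mapsto y_t-qy_{xx}+cy$ is an isomorphism from $H_D$ onto $L^2(Q)$. For $c=0$, the norm of its inverse is bounded in terms of $Q$, $\min q$ and $\max q$.*

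*(b) The map $Y\mapsto Y_t-q\mathcal AY+cY$ is an isomorphism from $H_N$ onto $L^2(Q)$.*

*(c) If $y\in H_D$ solves $y_t-qy_{xx}+cy=f$ and $f/d\in L^2(Q)$, then $y/d\in H_N$, and $y/d$ is the preimage of $f/d$ in (b).*

*Proof.* We begin with (b). For $s\in[0,1]$ put $q_s=1-s+sq$, $\tilde c=c+\omega^2q$ and

$$T_sY=Y_t-q_s(Y_{xx}+2sbY_x)+s\tilde cY.$$

By Hardy's inequality applied to $Y_x(t)$, the operators $T_s:H_N\to L^2(Q)$ are bounded and continuous in $s$. The Neumann heat operator $T_0$ is an isomorphism, and $T_1$ is the map in (b). By the method of continuity it suffices to prove $\|Y\|\le C\|T_sY\|_{L^2(Q)}$ uniformly in $s$.

Let $f=T_sY$. For almost every $t$ we have $Y_x(t)\in H_0^1(\Omega)$, hence $Y_x^2=o(d)$ at $\partial\Omega$. Integration by parts therefore produces no boundary term, and

$$\int_\Omega2q_sbY_xY_{xx}\,dx=\int_\Omega\Big(\frac{\omega^2q_s}{d^2}-(q_s)_xb\Big)Y_x^2\,dx\ge-\int_\Omega\frac{(q_s)_x^2}{4q_s}Y_x^2\,dx.$$

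Multiplying the equation by $-Y_{xx}$ gives, with $m=\min\{1,\min q\}$,

$$\frac12\frac{d}{dt}\|Y_x\|_\Omega^2+m\|Y_{xx}\|_\Omega^2\le C\|q_x\|_{L^\infty(\Omega)}^2\|Y_x\|_\Omega^2+\big(\|f\|_\Omega+C\|\tilde c\|_\Omega\|Y\|_{H^1(\Omega)}\big)\|Y_{xx}\|_\Omega.$$

The equation also yields

$$\|Y_t\|_\Omega\le C\big(\|f\|_\Omega+\|Y_{xx}\|_\Omega+\|\tilde c\|_\Omega\|Y\|_{H^1(\Omega)}\big). \tag{2.1}$$

Using $\frac12\frac d{dt}\|Y\|_\Omega^2\le\|Y_t\|_\Omega\|Y\|_\Omega$ and Young's inequality, we arrive at

$$\frac d{dt}\|Y\|_{H^1(\Omega)}^2+m\|Y_{xx}\|_\Omega^2\le C\|f\|_\Omega^2+C\big(1+\|q_x\|_{L^\infty(\Omega)}^2+\|\tilde c\|_\Omega^2\big)\|Y\|^2_{H^1(\Omega)}.$$

The factor in parentheses is integrable in time. Gronwall's lemma and (2.1) give the desired bound.

Part (a) follows in the same way, without the term containing $b$ and hence without $q_x$. For (c), let $Y$ be the preimage of $f/d$. Then $dY\in H_D$ solves the same equation as $y$, so $y=dY$. ∎

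Let $L_q=\partial_t-q\partial_{xx}$, and let $L_q^{-1}:L^2(Q)\to H_D$ be its inverse. If $u^1\in H$ solves (1.1) with $q=1$, the solution for $q\in\mathcal P$ is $u(q)=u^1-L_q^{-1}L_qu^1$. Thus $u:\mathcal P\to H$ and $F:\mathcal P\to L^2(\Omega)$ are smooth. With the *density* $\rho(q)=u(q)_{xx}$ we have

$$u(q)-u(p)=L_p^{-1}\big((q-p)\rho(q)\big),\qquad u'(p)h=L_p^{-1}\big(h\rho(p)\big). \tag{2.2}$$

By Lemma 2.1(a), $u$ and $F'$ are bounded on $\mathcal Q_{\rm ad}$. By (2.2) and the compact embedding into $C(\overline Q)$, $F$ maps weakly convergent sequences in $\mathcal Q_{\rm ad}$ to strongly convergent ones. Hence $j$ attains its minimum on every nonempty closed convex subset of $\mathcal Q_{\rm ad}$.

For $q^*\in\mathcal Q_{\rm ad}$, the convex cone of feasible directions is

$$\mathcal R(q^*)=\{k\in H:q^*+sk\in\mathcal Q_{\rm ad}\text{ for some }s>0\}.$$

We call $q^*$ *stationary* if $j'(q^*)k\ge0$ for all $k\in\mathcal R(q^*)$. Every local solution of (P) is stationary. The *critical cone* is

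$$\mathcal C(q^*)=\{h\in\overline{\mathcal R(q^*)}:j'(q^*)h=0\}.$$

**Remark 2.2.** In [6] the state is an independent variable. The critical directions there are the pairs $\delta\omega=(h,u'(q^*)h)$ with $h\in\mathcal C(q^*)$. On such a pair the Hessian of the Lagrangian equals $j''(q^*)(h,h)$, and the norm of $\delta\omega$ is equivalent to $\|h\|$. So condition (2.40) of [6] is the coercivity of $j''(q^*)$ on $\mathcal C(q^*)$.

### 2.2. Regularity and positivity of the density

We use two classical facts about solutions $\varphi\in H^{2,1}(Q_\tau)$ of $\varphi_t+q\varphi_{xx}=0$ in $Q_\tau=(0,\tau)\times\Omega$, where $q\in\mathcal P$; see [14] and [15, Chapter VII].

- *Maximum principle.* If $\varphi\ge0$ at $t=\tau$ and on the lateral boundary, then $\varphi\ge0$.
- *Harnack's inequality.* If $\varphi\ge0$, and $K\subset Q_\tau$ and $I\subset\Omega$ are compact, then $\max_K\varphi\le C\min_I\varphi(0,\cdot)$, with $C$ independent of $\varphi$.

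**Proposition 2.3.** *For every $\zeta\in C^\infty([0,T])$ vanishing near $t=0$, the map $q\mapsto\zeta\rho(q)/d$ is smooth from $\mathcal P$ into $H$. The continuous representative of $\rho(q)/d$ is strictly positive on $(0,T]\times\overline\Omega$.*

*Proof.* Write $u=u(q)$ and $\rho=\rho(q)$. The boundary values of $u$ are constant in time, and $u_t=q\rho$. Hence every $\varphi\in H$ with zero lateral boundary values satisfies

$$\frac d{dt}\int_\Omega u_x\varphi_x\,dx=-\int_\Omega(u_t\varphi_{xx}+u_{xx}\varphi_t)\,dx=-\int_\Omega\rho\,(\varphi_t+q\varphi_{xx})\,dx. \tag{2.3}$$

*Step 1: regularity.* By Lemma 2.1(a) there is $y\in H_D$, depending smoothly on $q$, with

$$y_t-qy_{xx}-\frac{q_t}{q}y=\zeta'q\rho. \tag{2.4}$$

Equivalently, $(y/q)_t-y_{xx}=\zeta'\rho$. Let $\varphi$ be as above, with $\varphi(T)=0$. Integration by parts for $y$, and (2.3) applied to $\zeta\varphi$, give

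$$\int_Q\frac yq(\varphi_t+q\varphi_{xx})=-\int_Q\zeta'\rho\varphi=\int_Q\zeta\rho\,(\varphi_t+q\varphi_{xx}).$$

By Lemma 2.1(a) with reversed time, $\varphi_t+q\varphi_{xx}$ ranges over all of $L^2(Q)$. Thus $\zeta q\rho=y\in H_D$.

The same argument applies to $\zeta'$, so $\zeta'q\rho\in H_D$ depends smoothly on $q$. By Hardy's inequality, the right-hand side of (2.4) divided by $d$ is a smooth function of $q$ with values in $L^2(Q)$. Lemma 2.1(c) shows that $\zeta q\rho/d\in H_N$ is smooth in $q$. Dividing by $q$ proves the first claim.

*Step 2: positivity.* Fix $\tau\in(0,T]$. Let $0\le\psi\in C_c^\infty(\Omega)$ satisfy $\int_\Omega\psi\,d/q(\tau)\,dx=1$. Let $\varphi\in H^{2,1}(Q_\tau)$ solve $\varphi_t+q\varphi_{xx}=0$ with $\varphi(\tau)=\psi$ and zero lateral values. Then $\varphi\ge0$. All constants in this step are independent of $\psi$.

By Lemma 2.1(b), $PY=(Y/q)_t-\mathcal AY$ defines an isomorphism from $H_N$ onto $L^2(Q)$. Integration by parts gives

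$$\int_\Omega\frac{\psi\,d}{q(\tau)}\,Y(\tau)\,dx=\int_{Q_\tau}\varphi\,d\;PY\qquad\text{for all }Y\in H_N. \tag{2.5}$$

The left-hand side is at most $\|Y\|_{L^\infty(Q)}\le C_1\|PY\|_{L^2(Q)}$. Hence $\|\varphi\,d\|_{L^2(Q_\tau)}\le C_1$.

Now take $Y=t/\tau$ in (2.5) and put $f=PY$. Then $\int_{Q_\tau}\varphi\,d\,f=1$. Choose a compact set $K\subset Q_\tau$ with $C_1\|f\|_{L^2(Q_\tau\setminus K)}\le\frac12$. It follows that

$$\tfrac12\le\|f\|_{L^1(Q_\tau)}\max_K\varphi.$$

By (A), $\mu=u_0''$ is a finite nonnegative measure on $\Omega$, and $\mu(I)>0$ for some compact interval $I\subset\Omega$. From (2.3) and Harnack's inequality we obtain

$$\int_\Omega\rho(\tau)\psi\,dx=\int_\Omega\varphi(0)\,d\mu\ge\mu(I)\min_I\varphi(0,\cdot)\ge c_1>0.$$

Since $\psi$ is arbitrary, $\rho(\tau)\ge c_1d/q(\tau)$ in $\Omega$. ∎

### 2.3. An exact linearization

Fix $0<t_1<t_2<T$ and the strip $\Sigma=[t_1,t_2]\times\overline\Omega$. Choose $\chi\in C^\infty([0,T];[0,1])$ with $\chi=0$ on $[0,t_1]$ and $\chi=1$ on $[t_2,T]$. For $p,q\in\mathcal P$ and $h=q-p$, (2.2) shows that

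$$z:=u(q)-u(p)-u'(p)h=L_p^{-1}\big(h(\rho(q)-\rho(p))\big).$$

We define

$$a(p,q)=\chi\Big(\frac{\rho(q)}{\rho(p)}-1\Big),\qquad Z(p,q)=\frac{\chi'z}{\rho(p)},\qquad\Theta(p,q)=a(p,q)\,h+Z(p,q).$$

Note that $a\ge-1$ and that $Z$ vanishes outside $\Sigma$.

**Proposition 2.4.** *The maps $a,Z,\Theta:\mathcal P\times\mathcal P\to H$ are smooth. Moreover, $\Theta(p,p)=0$, $D_q\Theta(p,p)=0$, and*

$$F(q)-F(p)=F'(p)\big(q-p+\Theta(p,q)\big). \tag{2.6}$$

*Proof.* Choose $\zeta\in C^\infty([0,T];[0,1])$ vanishing near $0$ and equal to one on $[t_1,T]$. By Proposition 2.3,

$$W(q)=\zeta\rho(q)/d+1-\zeta$$

is a smooth map from $\mathcal P$ into $\mathcal P$. Hence $a=\chi(W(q)/W(p)-1)$ is smooth. The function $\chi'z\in H_D$ satisfies

$$\frac{L_p(\chi'z)}{d}=\frac{\chi''z}{d}+\chi'h\big(W(q)-W(p)\big).$$

By Hardy's inequality, the right-hand side is a smooth function of $(p,q)$ with values in $L^2(Q)$. It is $O(\|h\|^2)$ as $q\to p$. By Lemma 2.1(c), $\chi'z/d$ has the same two properties with values in $H$, and so does $Z=(\chi'z/d)/W(p)$. Thus $\Theta$ is smooth and $\Theta(p,q)=O(\|h\|^2)$.

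Finally,

$$L_p(\chi z)=\chi h(\rho(q)-\rho(p))+\chi'z=\Theta\rho(p).$$

Therefore $F'(p)\Theta=(\chi z)(T)=z(T)$, which is (2.6). ∎

Put $B_p(h)=\frac12D_q^2\Theta(p,p)(h,h)\in H$. Expanding (2.6) to second order gives

$$F''(p)(h,h)=2F'(p)B_p(h). \tag{2.7}$$

Explicitly, with $v=u'(p)h$,

$$\rho(p)B_p(h)=\chi hv_{xx}+\chi'L_p^{-1}(hv_{xx}). \tag{2.8}$$

The quadratic form announced in the introduction is

$$S_p(h)=\|h\|^2-2\langle p-q_d,B_p(h)\rangle. \tag{2.9}$$

It involves neither $\beta$ nor $u_T$.

## 3. Second-order analysis

We fix $q^\dagger\in\mathcal Q_{\rm ad}$ and assume:

**(B)** There is $\bar t\in[0,T]$ with $q_{\min}(\bar t,x)<q^\dagger(\bar t,x)<q_{\max}(\bar t,x)$ for all $x\in\overline\Omega$.

The bounds may be active at other times. Since $H\hookrightarrow C(\overline Q)$, we can choose the strip $\Sigma$ and $\varepsilon_0>0$ such that every $q\in H$ with $\|q-q^\dagger\|<\varepsilon_0$ belongs to $\mathcal P$ and lies strictly between the bounds on $\Sigma$. We fix $\chi$ accordingly and write $N=\ker F'(q^\dagger)$.

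### 3.1. Elimination of the residual

**Proposition 3.1.** *Let (A) and (B) hold, and let $\beta>0$ and $u_T\in L^2(\Omega)$ be arbitrary. Let $q^*$ be stationary with $\|q^*-q^\dagger\|<\varepsilon_0$. Then, for all $q\in\mathcal Q_{\rm ad}$,*

$$j(q)-j(q^*)\ge\frac12\|F(q)-F(q^*)\|_\Omega^2+\frac\beta2\Big(\|q-q^*\|^2-2\langle q^*-q_d,\Theta(q^*,q)\rangle\Big), \tag{3.1}$$

*and, for all $h\in\mathcal C(q^*)$,*

$$j''(q^*)(h,h)=\|F'(q^*)h\|_\Omega^2+\beta S_{q^*}(h). \tag{3.2}$$

*Proof.* We need two properties of the convex cone $\mathcal R=\mathcal R(q^*)$.

(i) If $k\in\mathcal R$ and $0\le\alpha\in H$, then $\alpha k\in\mathcal R$. Indeed, if $q^*+s_0k\in\mathcal Q_{\rm ad}$ and $s\max\alpha\le s_0$, then $q^*+s\alpha k$ lies pointwise between $q^*$ and $q^*+s_0k$. By continuity of multiplication, $\overline{\mathcal R}$ has the same property.

(ii) Every $k\in H$ vanishing outside $\Sigma$ belongs to $\mathcal R$, because $q^*$ has positive distance from the bounds on $\Sigma$.

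Put $r=F(q^*)-u_T$. For $q\in\mathcal Q_{\rm ad}$ and $h=q-q^*$, properties (i) and (ii) show that

$$h+\Theta(q^*,q)=(1+a(q^*,q))\,h+Z(q^*,q)\in\mathcal R.$$

Stationarity and (2.6) therefore imply

$$(r,F(q)-F(q^*))_\Omega+\beta\langle q^*-q_d,h\rangle\ge-\beta\langle q^*-q_d,\Theta(q^*,q)\rangle.$$

The left-hand side equals $j(q)-j(q^*)-\frac12\|F(q)-F(q^*)\|_\Omega^2-\frac\beta2\|h\|^2$. This proves (3.1).

Now let $h\in\mathcal C(q^*)$. By (2.7),

$$\begin{aligned}
j''(q^*)(h,h)&=\|F'(q^*)h\|_\Omega^2+\beta\|h\|^2+2(r,F'(q^*)B_{q^*}(h))_\Omega\\
&=\|F'(q^*)h\|_\Omega^2+\beta S_{q^*}(h)+2j'(q^*)B_{q^*}(h).
\end{aligned}$$

We have $B_{q^*}(h)=\vartheta h+Z_2$, where $\vartheta=D_qa(q^*,q^*)h\in H$ and $Z_2\in H$ vanishes outside $\Sigma$. Applying (ii) to $\pm Z_2$ gives $j'(q^*)Z_2=0$. By (i), both functions $(\|\vartheta\|_{L^\infty(Q)}\pm\vartheta)h$ belong to $\overline{\mathcal R}$, so $j'(q^*)$ is nonnegative on them. Since $j'(q^*)h=0$, this forces $j'(q^*)(\vartheta h)=0$. Hence (3.2) holds. ∎

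### 3.2. The second-order sufficient optimality condition

Our last hypothesis is:

**(C)** $S_{q^\dagger}(h)>0$ for all $h\in N\setminus\{0\}$.

It holds if $q^\dagger=q_d$. The next lemma is the usual argument for Legendre forms; compare [11].

**Lemma 3.2.** *If (C) holds, there are $\gamma\ge0$ and $\kappa>0$ with*

$$S_{q^\dagger}(h)+\gamma\|F'(q^\dagger)h\|_\Omega^2\ge2\kappa\|h\|^2\qquad\text{for all }h\in H. \tag{3.3}$$

*Proof.* We drop the subscript $q^\dagger$. Let $h_n\rightharpoonup h$ in $H$. Then $h_n\to h$ uniformly, and $u'(q^\dagger)h_n\to u'(q^\dagger)h$ in $H$ by (2.2). By (2.8), $\rho(q^\dagger)B(h_n)\to\rho(q^\dagger)B(h)$ in $L^2(Q)$. Since $B(h_n)$ is bounded in $H$ and $\rho(q^\dagger)>0$ in $Q$, it follows that $B(h_n)\rightharpoonup B(h)$ in $H$. In particular, $S$ is weakly sequentially lower semicontinuous.

If (3.3) fails for all $\gamma$ and $\kappa$, there are $h_n$ with $\|h_n\|=1$ and

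$$S(h_n)+n\|F'(q^\dagger)h_n\|_\Omega^2<1/n.$$

A subsequence converges weakly to some $h$. As $S(h_n)$ is bounded, we have $h\in N$, and lower semicontinuity gives $S(h)\le0$. Thus $h=0$ by (C). But then $S(h_n)=1-2\langle q^\dagger-q_d,B(h_n)\rangle\to1$, a contradiction. ∎

We can now prove the main result.

**Theorem 3.3.** *Let (A), (B) and (C) hold. There are $\varepsilon,\kappa,\beta_0>0$ such that the following statements hold for every $\beta\in(0,\beta_0]$ and every $u_T\in L^2(\Omega)$, where*

$$U=\{q\in\mathcal Q_{\rm ad}:\|q-q^\dagger\|<\varepsilon\}.$$

*(a) Every stationary point $q^*\in U$ satisfies the second-order sufficient optimality condition*

$$j''(q^*)(h,h)\ge\tfrac12\|F'(q^*)h\|_\Omega^2+\kappa\beta\|h\|^2\qquad\text{for all }h\in\mathcal C(q^*). \tag{3.4}$$

*(b) Every stationary point $q^*\in U$ satisfies*

$$j(q)\ge j(q^*)+\tfrac14\|F(q)-F(q^*)\|_\Omega^2+\tfrac12\kappa\beta\|q-q^*\|^2\qquad\text{for all }q\in U. \tag{3.5}$$

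*In particular, $U$ contains at most one stationary point, and such a point is a strict local solution of (P).*

*(c) If $q^*,\tilde q\in U$ are stationary for the same $\beta$ and for the data $u_T,\tilde u_T$, respectively, then*

$$\|q^*-\tilde q\|\le(2\kappa\beta)^{-1/2}\|u_T-\tilde u_T\|_\Omega.$$

*If $q^\dagger=q_d$, these statements hold for all $\beta>0$, with $\kappa=\frac12$.*

*Proof.* Take $\gamma$ and $\kappa$ from Lemma 3.2. For $p,q$ near $q^\dagger$ and $h=q-p$, Proposition 2.4 and Taylor's formula give

$$\Theta(p,q)=\int_0^1(1-s)D_q^2\Theta(p,p+sh)(h,h)\,ds,\qquad F(q)-F(p)=\int_0^1F'(p+sh)h\,ds.$$

The maps $D_q^2\Theta$ and $F'$ are continuous. Hence, by (3.3), there is $\varepsilon\in(0,\varepsilon_0]$ such that for all $p,q\in U$ and all $h\in H$,

$$S_p(h)+\gamma\|F'(p)h\|_\Omega^2\ge\kappa\|h\|^2,$$

$$\|q-p\|^2-2\langle p-q_d,\Theta(p,q)\rangle+\gamma\|F(q)-F(p)\|_\Omega^2\ge\kappa\|q-p\|^2.$$

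Neither $\beta$ nor $u_T$ enters this choice. Choose $\beta_0$ with $2\gamma\beta_0\le1$. Inserting the two inequalities, with $p=q^*$, into (3.2) and (3.1) gives (3.4) and (3.5). If $q^\dagger=q_d$, then (3.3) holds with $\gamma=0$ and $\kappa=\frac12$, so $\beta$ is unrestricted.

For (c), add the inequalities (3.5) for the two data. This yields

$$\tfrac12\|F(\tilde q)-F(q^*)\|_\Omega^2+\kappa\beta\|\tilde q-q^*\|^2\le(F(\tilde q)-F(q^*),\tilde u_T-u_T)_\Omega,$$

and Young's inequality proves the claim. Taking $\tilde u_T=u_T$ gives the uniqueness in (b). ∎

### 3.3. Global solutions and necessity

Consider the minimum norm problem

$$\min\|q-q_d\|^2\quad\text{s.t.}\quad q\in\mathcal Q_{\rm ad},\quad F(q)=F(q^\dagger). \tag{P$_0$}$$

The following convergence statement is standard [8].

**Lemma 3.4.** *Let $D\subset\mathcal Q_{\rm ad}$ be closed and convex, and let $q^\dagger$ be the only solution of (P$_0$) restricted to $D$. Suppose that $\beta_n\to0$ and $\|u_T^n-F(q^\dagger)\|_\Omega^2/\beta_n\to0$. If $q_n$ minimizes the corresponding functional $j_n$ over $D$, then $q_n\to q^\dagger$ in $H$.*

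*Proof.* The inequality $j_n(q_n)\le j_n(q^\dagger)$ implies $F(q_n)\to F(q^\dagger)$ and $\limsup\|q_n-q_d\|\le\|q^\dagger-q_d\|$. Every weak limit point thus solves the restricted problem and equals $q^\dagger$. The bound on the norms makes the convergence strong. ∎

**Corollary 3.5.** *Let (A) and (B) hold. In each of the following cases, (P) has exactly one global solution, and it satisfies (3.4) and (3.5).*

*(a) $q^\dagger=q_d$, $\beta>0$, and some $q\in\mathcal Q_{\rm ad}$ satisfies $\beta^{-1}\|F(q)-u_T\|_\Omega^2+\|q-q_d\|^2<\varepsilon^2$.*

*(b) (C) holds, $q^\dagger$ is the only global solution of (P$_0$), $\beta\le\beta_1$, and*

$$\|u_T-F(q^\dagger)\|_\Omega\le c\sqrt\beta.$$

*Here $\beta_1,c>0$ are suitable constants independent of $\beta$ and $u_T$.*

*Proof.* By Theorem 3.3 it suffices to show that all global solutions lie in $U$. In case (a), a global solution $q^*$ satisfies $\beta\|q^*-q_d\|^2\le2j(q)<\beta\varepsilon^2$. In case (b), failure for every choice $\beta_1=c=1/n$ would contradict Lemma 3.4 with $D=\mathcal Q_{\rm ad}$. ∎

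We call a coefficient *interior* if it lies strictly between the bounds on all of $\overline Q$. At interior solutions of (P$_0$), hypothesis (C) cannot be weakened, and it does not depend on $\chi$.

**Theorem 3.6.** *Let (A) hold, and let $q^\dagger$ be an interior local solution of (P$_0$). The following statements are equivalent.*

*(i) Condition (C) holds.*

*(ii) There is $\nu>0$ such that all $q$ near $q^\dagger$ with $F(q)=F(q^\dagger)$ satisfy*

$$\|q-q_d\|^2\ge\|q^\dagger-q_d\|^2+\nu\|q-q^\dagger\|^2.$$

*(iii) There are $\kappa>0$, parameters $\beta_n\to0$, data $u_T^n$ and corresponding stationary points $q_n\to q^\dagger$ such that $j_n''(q_n)(h,h)\ge\kappa\beta_n\|h\|^2$ for all $h\in\mathcal C(q_n)$.*

*Proof.* Put $g=q^\dagger-q_d$ and $\Phi(q)=q-q^\dagger+\Theta(q^\dagger,q)$. By Proposition 2.4,

$$\Phi(q^\dagger)=0,\qquad\Phi'(q^\dagger)=I,\qquad F(q)=F(q^\dagger)+F'(q^\dagger)\Phi(q). \tag{3.6}$$

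So $\Phi$ is a local diffeomorphism. The feasible points of (P$_0$) near $q^\dagger$ are exactly the points

$$\Phi^{-1}(h)=q^\dagger+h-B_{q^\dagger}(h)+o(\|h\|^2)$$

with small $h\in N$. For these,

$$\|\Phi^{-1}(h)-q_d\|^2-\|g\|^2=2\langle g,h\rangle+S_{q^\dagger}(h)+o(\|h\|^2).$$

Local optimality gives $g\perp N$. Hence (ii) is equivalent to the coercivity of $S_{q^\dagger}$ on $N$, which is equivalent to (i) by Lemma 3.2.

Assume (i) and (ii). Apply Lemma 3.4 with a small closed ball $D$ around $q^\dagger$, with $\beta_n=1/n$ and with $u_T^n=F(q^\dagger)$. The minimizers converge to $q^\dagger$, so they are eventually stationary for (P). Theorem 3.3 gives (iii).

Assume (iii). For large $n$ the point $q_n$ is interior, so $j_n'(q_n)=0$ and $\mathcal C(q_n)=H$. Given $h\in N$, put $h_n=\Phi'(q_n)^{-1}h$. Then $h_n\to h$, and $F'(q_n)h_n=F'(q^\dagger)h=0$ by (3.6). From (3.2) we obtain $S_{q_n}(h_n)\ge\kappa\|h_n\|^2$. Passing to the limit proves (i). ∎

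**Remark 3.7.** Condition (C) does not require $q^\dagger$ to be close to the prior. Let $q^\dagger$ be any interior local solution of (P$_0$), and put $q_d^s=q^\dagger+s(q_d-q^\dagger)$ for $0\le s<1$. Then

$$\|q-q_d^s\|^2-\|q^\dagger-q_d^s\|^2=s\big(\|q-q_d\|^2-\|q^\dagger-q_d\|^2\big)+(1-s)\|q-q^\dagger\|^2.$$

Hence (ii), and with it (C), holds for every prior $q_d^s$, in particular for priors arbitrarily close to $q_d$.

## 4. Examples

We first locate the points covered by (1.2). Let $q_0$ be the projection of $q_d$ onto $\mathcal Q_{\rm ad}$, and let $q^*$ be stationary with residual $r$. The variational inequalities for $q_0$ and $q^*$ give

$$\beta\|q^*-q_0\|^2\le\beta\langle q^*-q_d,q^*-q_0\rangle\le(r,F'(q^*)(q_0-q^*))_\Omega.$$

Since $F'$ is bounded on $\mathcal Q_{\rm ad}$, we obtain $\|q^*-q_0\|\le C\|r\|_\Omega/\beta$. If $q_d$ is admissible and satisfies (B), then (1.2) with small $c$ therefore implies $q^*\in U$. In that case the small residual criterion follows from Theorem 3.3, up to the value of $c$. The first two examples show that the theorem covers strictly more.

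**Example 4.1 (large residuals).** In the setting of Theorem 3.3, suppose that $q^*\in U$ is stationary for $(\beta,u_T)$. One instance is $q^*=q^\dagger=q_d$ and $u_T=F(q_d)$. Let $\delta>0$ be arbitrary and let $(e_n)$ be orthonormal in $L^2(\Omega)$. Let $q_n$ minimize the functional with data $u_T+\delta e_n$ over a set $\{q\in\mathcal Q_{\rm ad}:\|q-q^*\|\le\varepsilon'\}\subset U$, where $\varepsilon'>0$. By (3.5),

$$\tfrac12\kappa\beta\|q_n-q^*\|^2\le j(q_n)-j(q^*)\le\delta\,(e_n,F(q_n)-F(q^*))_\Omega.$$

The right-hand side tends to zero, because $F(\mathcal Q_{\rm ad})$ is bounded in $H^1(\Omega)$ and so relatively compact in $L^2(\Omega)$. For large $n$, the point $q_n$ is thus a local solution satisfying (3.4). Its squared residual tends to $\|F(q^*)-u_T\|_\Omega^2+\delta^2$, which is arbitrarily large while $\beta$ stays fixed.

**Example 4.2 (no source condition).** Let $q^\dagger$ be interior. The operator $F'(q^\dagger)$ is compact, since it is bounded into $H^1(\Omega)$. Its range contains $C_c^\infty(\Omega)$. Indeed, for $z\in C_c^\infty((0,T]\times\Omega)$, Proposition 2.3 shows that

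$$h=L_{q^\dagger}z/\rho(q^\dagger)\in H,\qquad u'(q^\dagger)h=z. \tag{4.1}$$

Hence $\operatorname{ran}F'(q^\dagger)^*$ is a proper dense subspace of $N^\perp$. Choose a small $g\in N^\perp$ outside this subspace, and put $q_d=q^\dagger-g$.

For small $g$, condition (C) holds by (2.9). Suppose that $F(q)=F(q^\dagger)$ and $\|q-q_d\|\le\|g\|$. Then $\|q-q^\dagger\|\le2\|g\|$ and $\Phi(q)\in N$, so

$$0\ge\|q-q_d\|^2-\|g\|^2=\|q-q^\dagger\|^2-2\langle g,\Theta(q^\dagger,q)\rangle\ge\tfrac12\|q-q^\dagger\|^2.$$

Thus $q^\dagger$ is the only solution of (P$_0$), and Corollary 3.5(b) applies.

Take any $\beta_n$ and $u_T^n$ as in Lemma 3.4; exact data are allowed. The global solutions $q_n$ converge to $q^\dagger$ and eventually satisfy (3.4). They are eventually interior, so their residuals $r_n$ satisfy

$$q_n-q_d=-F'(q_n)^*r_n/\beta_n.$$

A bounded subsequence of $r_n/\beta_n$ would give $g\in\operatorname{ran}F'(q^\dagger)^*$. Therefore $\|r_n\|_\Omega/\beta_n\to\infty$, and (1.2) eventually fails for every value of $c$.

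**Example 4.3 (saddle points).** For general priors, a criterion for stationary points based on the residual alone cannot improve the order $\beta$ in (1.2). Let $q^\dagger$ be interior, write $\rho=\rho(q^\dagger)$, and let $0\ne w\in L^2(\Omega)$. There is $\lambda\in L^2(Q)$ with

$$(w,(L_{q^\dagger}^{-1}f)(T))_\Omega=\int_Q\lambda f\qquad\text{for all }f\in L^2(Q),$$

and $\lambda\neq0$ by (4.1). By polarization, there is $\alpha\in C_c^\infty(Q)$ with $\int_Q\lambda q^\dagger\alpha^2/\rho\ne0$. Define $h_n\in N$ by (4.1) with $z_n=n^{-2}\alpha\sin(nx)$. Then

$$(w,F''(q^\dagger)(h_n,h_n))_\Omega=2\int_Q\frac\lambda\rho\,(L_{q^\dagger}z_n)(z_n)_{xx}\longrightarrow-\int_Q\frac{\lambda q^\dagger\alpha^2}{\rho}\ne0.$$

After replacing $w$ by a multiple, we find $h\in N$ with $\|h\|^2+(w,F''(q^\dagger)(h,h))_\Omega<0$. Put

$$q_d=q^\dagger+F'(q^\dagger)^*w,\qquad u_T=F(q^\dagger)-\beta w.$$

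For every $\beta>0$, the point $q^\dagger$ is stationary with residual $\beta w$, and $j''(q^\dagger)(h,h)<0$.

**Example 4.4 (the prior $q_d=0$).** We verify (C) for the functional analyzed in [6], on short maturities and narrow strike ranges. Consider the call pay-off with strikes in $(S_0-\ell,S_0+\ell)$, maturity $\ell^2T$, where $\ell\le1$, and constants $0<q_{\min}<\bar q<q_{\max}$. Parabolic scaling leads to $\Omega=(-1,1)$ and $u_0=(-x)^+$. Up to a constant factor, the squared regularization norm becomes

$$\|h\|_\ell^2=[h]^2+\ell^2\|h_x\|_{L^2(Q)}^2+\ell^4\|h\|_{L^2(Q)}^2,\qquad[h]^2=\|h_t\|_{L^2(Q)}^2+\|h_{xx}\|_{L^2(Q)}^2.$$

The maps $F$ and $B_p$ on the rescaled domain do not depend on $\ell$.

Suppose that $[h]=0$ and $F'(\bar q)h=0$. Then $h=\alpha_0+\alpha_1x$. Testing with the eigenfunctions $\phi_1=\cos(\pi x/2)$ and $\phi_2=\sin(\pi x)$ gives

$$\int_Qe^{-\bar q(k\pi/2)^2(T-t)}\,h\,\rho(\bar q)\,\phi_k=0,\qquad k=1,2.$$

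Since $\rho(\bar q)$ is positive and even in $x$, it follows that $\alpha_0=\alpha_1=0$. The estimate $\|h\|\le C([h]+\|h\|_{L^2(Q)})$ and the compactness of $H\hookrightarrow L^2(Q)$ now yield $\|h\|\le C([h]+\|F'(\bar q)h\|_\Omega)$. By continuity there is a closed ball $D$ of interior coefficients around $\bar q$ such that, for $p,q\in D$ and $h\in H$,

$$\|h\|\le C([h]+\|F'(p)h\|_\Omega),\qquad\|q-p\|\le C([q-p]+\|F(q)-F(p)\|_\Omega),$$

and $\|B_p(h)\|\le C\|h\|^2$.

Let $\tilde q\in D$ and $\eta=\|\tilde q-\bar q\|+\ell^2\|\bar q\|_{L^2(Q)}$. Let $q^\dagger$ minimize $\|q\|_\ell$ among all $q\in D$ with $F(q)=F(\tilde q)$. Then $\|q^\dagger\|_\ell\le\|\tilde q\|_\ell\le\eta$, and hence $\|q^\dagger-\tilde q\|\le2C\eta$. For small $\eta$, the point $q^\dagger$ lies in the interior of $D$ and is a local solution of (P$_0$). For $h\in N$, the form (2.9) belonging to $\|\cdot\|_\ell$ satisfies

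$$S_{q^\dagger}(h)\ge[h]^2-2\|q^\dagger\|_\ell\|B_{q^\dagger}(h)\|\ge(C^{-2}-2C\eta)\|h\|^2.$$

So (C) holds whenever $\ell$ and $\|\tilde q-\bar q\|$ are small. Theorems 3.3 and 3.6 then apply with $q_d=0$, and Example 4.1 provides local solutions satisfying (3.4) with arbitrarily large residual.
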